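\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}

\title{Mean Square Consistency in the Fractional Poisson Ornstein--Uhlenbeck
Model: a Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the least squares and maximum likelihood estimators of Araya,
Bahamonde, Roa and Torres for the drift $\theta$ of an Ornstein--Uhlenbeck
recursion driven by a fractional Poisson random walk. For $\theta\ge0$, one
supermartingale and the Cauchy--Schwarz inequality give mean square consistency,
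conditional and unconditional, for every sampling exponent $\alpha>1$ in place of
$\alpha>3/2$. For $\theta<0$ we show that the original statements are false, and
that only the path without jumps is responsible. Once a sign in its formula is
corrected, the likelihood estimator is consistent for every real $\theta$.
\end{abstract}

\section{Introduction}

Two different objects are called the fractional Poisson process. One is the
counting process studied by Laskin \cite{Las}. The other, which concerns us here,
is the integral of the kernel of fractional Brownian motion against a compensated
Poisson process of intensity $\lambda$; see Wang et al.\ \cite{Wan}. This process
$N^H$ has long memory and is not Gaussian. We wish to estimate $\theta$ in a
discrete version of
\[
dX_t=\theta X_t\,dt+dN^H_t,\qquad \tfrac12<H<1 .
\]
For Gaussian noise, two methods are standard.
\begin{itemize}
\item Maximum likelihood (MLE). Kleptsyna and Le Breton \cite{KL} treat continuous
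observations. In discrete time one can replace the noise by Sottinen's random walk
\cite{Sot}. Random walk approximations are used by Bertin, Torres and Tudor
\cite{BTT} for a constant drift, and by Rifo, Torres and Tudor \cite{RTT} for the
Ornstein--Uhlenbeck recursion.
\item Least squares (LSE). Hu and Nualart \cite{HN} analyse the ergodic case with
Malliavin calculus.
\end{itemize}

Araya, Bahamonde, Roa and Torres \cite{ABRT} carried the random walk method over to
Poisson noise, with $m^\alpha$ observations at mesh $1/m$. The model and the
estimators below are theirs. Their Theorems 2.5 and 2.6 assert, for
$\theta\in\mathbb R$ and $\alpha>3/2$, that both conditional variances tend to
zero, that the conditional bias of the LSE is zero, and that the conditional bias
of the MLE tends to zero. We know of no other proof.

These assertions cannot be proved in their printed generality, because part of them
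is false. Three points need care.
\begin{itemize}
\item The conditional moments in \cite{ABRT} are computed by freezing all the
regressors while the noise keeps its law. This differs from ordinary conditioning,
and we treat both notions. Exact unbiasedness of the LSE holds for the first and
fails for the second.
\item With probability tending to $e^{-\lambda}$ the noise has no jump. If
$\theta<0$, both estimators then miss $\theta$ by at least $2|\theta|/\pi$, and
consistency fails under both notions.
\item The formula printed for the MLE differs by a sign from the maximizer of the
printed likelihood. We treat both estimators.
\end{itemize}
For $\theta\ge0$ we prove all the convergence assertions, under both notions and
for every $\alpha>1$. We also obtain unconditional convergence in $L^2$, which
\cite{ABRT} leaves open. For the actual maximizer of the likelihood, ordinary
conditional and unconditional consistency hold for all real $\theta$.

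The simplification lies in the denominator of the estimators. In \cite{ABRT} it is
estimated term by term, using two-sided bounds on the diagonal of the kernel matrix
and an increment inequality from an earlier paper. We observe that it equals
$\|b^{-1}U\|^2$, where $b$ is the kernel matrix and $U$ is the vector of partial
sums of the observations. One large coordinate of $U$ therefore bounds it from
below, by Cauchy--Schwarz, and the bound holds on every path. For $\theta\ge0$ this
step (Lemma \ref{den}) alone gives what is computed in \cite{ABRT}. Lemmas
\ref{mart} and \ref{early} add ordinary conditioning. Lemma \ref{comp} is needed
only for negative drift and for the counterexamples.

Some of the tools are borrowed. The regression form of the model comes from
\cite{RTT,ABRT}. Lemma \ref{mart} is the classical computation behind the strong
law for martingales \cite{Duf}, also used in \cite[Lemma 2]{BTT}. An upper bound on
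a matrix is used to avoid inverting it in \cite[Section 2]{BTT}, for a
deterministic regressor. The sign argument in Lemma \ref{comp} is familiar from
discrete Volterra equations; see for instance \cite{FL}. No result of these papers
is assumed.

Section 2 describes the model and states the results. Section 3 contains the
proofs.

\section{Preliminaries and main results}

Fix $H\in(1/2,1)$, $\lambda>0$, $\alpha>1$ and $\theta\in\mathbb R$. For an integer
$m$, always taken sufficiently large, put
\[
\beta=H-\tfrac12,\qquad a=\theta/m,\qquad n=\lfloor m^\alpha\rfloor+1,\qquad
p=1-e^{-\lambda/m^\alpha}.
\]
Thus $np\to\lambda$ and $m/n\to0$. Positive constants $c,C$ may depend on the fixed
parameters, but not on $m$ or on the path. We use the Euclidean norm and scalar
product of $\mathbb R^n$, and write $\one=(1,\dots,1)$.

\subsection{The fractional Poisson random walk}

Let $B_1,\dots,B_n$ be independent Bernoulli variables of mean $p$. Set
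$\eta_k=B_k-p$, and let $\tau=\min\{k:B_k=1\}$ be the first jump, with
$\min\emptyset=\infty$. Define
\[
K(t,s)=s^{-\beta}\int_s^t u^\beta(u-s)^{\beta-1}du\quad(0<s<t),\qquad
b_{ki}=\int_{i-1}^iK(k,s)\,ds\quad(1\le i\le k\le n),
\]
and $b_{ki}=0$ for $i>k$. The matrix $b$ is lower triangular with positive
diagonal, and the fractional Poisson random walk is $b\eta$. Since $K$ is
homogeneous of degree $\beta$, the walk at mesh $1/m$ in \cite{ABRT} is a
deterministic multiple of this one. That factor cancels from the estimators.

The integrand in $K$ decreases in $u$, because $\beta<1/2$, and it is at most
$t^\beta(u-s)^{\beta-1}$. Hence
\begin{equation}\label{K}
(t/s)^\beta(t-s)^\beta\le K(t,s)\le\beta^{-1}(t/s)^\beta(t-s)^\beta .
\end{equation}
From this and homogeneity,
\begin{equation}\label{b}
b_{ki}\ge(k/i)^\beta(k-i)^\beta\quad(i\le k),\qquad
(b\one)_k=b_{11}\,k^{1+\beta}.
\end{equation}

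\subsection{Parameter estimation in the Ornstein--Uhlenbeck process}

The observations satisfy $X_k=(1+a)X_{k-1}+(b\eta)_k-(b\eta)_{k-1}$, where
$X_0=(b\eta)_0=0$. Equivalently,
\begin{equation}\label{model}
X=aU+b\eta,\qquad U_k=\sum_{i<k}X_i .
\end{equation}
With $Z=b^{-1}X$ and $Y=b^{-1}U$, this is the regression $Z=aY+\eta$. By
triangularity, $\F_k:=\sigma(X_1,\dots,X_k)=\sigma(\eta_1,\dots,\eta_k)$, and $Y_k$
is $\F_{k-1}$-measurable. We put $Q=\|Y\|^2$. It is positive, since
$Y_2=b_{11}\eta_1/b_{22}\ne0$.

\subsubsection{Least squares estimator}

Minimizing $\|Z-aY\|^2$ gives $\hat\theta_0=m\langle Y,Z\rangle/Q$. To compare with
\cite{ABRT}, put $F_j=b_{j+1,j+1}$ and $f_{ij}=b_{j+1,i}-b_{ji}$. The quantities
$T_j$ and $S_{j-1}$ of that paper are $\sum_{i\le j}f_{ij}Z_i$ and
$\sum_{i\le j}f_{ij}Y_i$. (Its symbols $b^{-1}_{i,k}$ must be read as entries of
the inverse matrix, as its equation (16) requires.) Subtracting consecutive rows of
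$bY=U$ and of $bZ=X$ gives
\[
Y_{j+1}=(X_j-S_{j-1})/F_j,\qquad Z_{j+1}=(X_{j+1}-X_j-T_j)/F_j .
\]
As $Y_1=0$, the estimator $\hat\theta_0$ is exactly \cite[(19)]{ABRT}.

\subsubsection{Maximum likelihood estimator}

For $\gamma\in\{-1,0,1\}$ define
\begin{equation}\label{err}
\hat\theta_\gamma=m\frac{\langle Y,Z+\gamma p\one\rangle}{Q},
\qquad\text{so that}\qquad
\hat\theta_\gamma-\theta=m\frac{\langle Y,\eta+\gamma p\one\rangle}{Q}.
\end{equation}
The MLE printed in \cite[(26)]{ABRT} is $\hat\theta_{-1}$. Up to a term free of
$\theta$, the logarithm of the likelihood \cite[(27)]{ABRT} is
$\|Z+p\one-aY\|^2\log\frac{p}{1-p}$. Since $p<1/2$, its maximizer is
$\hat\theta_{1}$.

\subsection{Main results}

The ordinary conditional mean square error is
\[
\R_j=\E\big[(\hat\theta_\gamma-\theta)^2\mid X_1,\dots,X_j\big],
\]
and $\R_0$ is the unconditional one. The moments computed in \cite{ABRT}, which we
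call \emph{frozen}, are obtained by keeping $Y$ fixed in the error \eqref{err} and
averaging over an independent copy of $\eta$. The frozen bias is
$\gamma mp\langle Y,\one\rangle/Q$, which is zero for the LSE. The frozen variance
is $m^2p(1-p)/Q$. As $\langle Y,\one\rangle^2\le nQ$, the frozen mean square error
$\R^*$ satisfies
\begin{equation}\label{frozen}
\R^*\le\frac{Cm^2}{nQ}.
\end{equation}
Under either notion, the mean square error tends to zero if and only if both the
bias and the variance do.

\begin{thm}\label{pos}
Let $\theta\ge0$, $\alpha>1$ and $\gamma\in\{-1,0,1\}$. Then
\[
\R^*\le Cm^{(1-\alpha)/2}\ \text{ on every path},\qquad
\E(\hat\theta_\gamma-\theta)^2\le Cm^{(1-\alpha)/2}.
\]
Moreover, for each fixed $j$, $\R_j\to0$ as $m\to\infty$, uniformly over the
possible values of $X_1,\dots,X_j$.
\end{thm}

\begin{thm}\label{neg}
Let $\theta<0$, $\alpha>1$ and $\gamma\in\{-1,0,1\}$.
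\begin{itemize}
\item[(i)] $\E\big[(\hat\theta_\gamma-\theta)^2\,1_{\{\tau\le n\}}\big]\le
Cm^{1-\alpha}$, and $\R^*\le Cm^{1-\alpha}$ on $\{\tau\le n-m\}$.
\item[(ii)] On the event $\{\tau=\infty\}$, whose probability tends to
$e^{-\lambda}$, the frozen variance is at least $c$, and
\[
\hat\theta_1=\theta,\qquad \hat\theta_0-\theta\ge\frac{2|\theta|}{\pi},\qquad
\hat\theta_{-1}-\theta\ge\frac{4|\theta|}{\pi}.
\]
\end{itemize}
\end{thm}

\begin{cor}\label{cor}
Let $\alpha>1$ and fix $j\ge0$. The conditional bias and variance of
$\hat\theta_\gamma$ given $X_1,\dots,X_j$ tend uniformly to zero if and only if
$\theta\ge0$ or $\gamma=1$. In the remaining cases neither tends to zero on
$\{\tau>j\}$.
\end{cor}

\begin{rem}
The index $j$ is not specified in \cite{ABRT}, and one may let it depend on $m$.
Since $\E\R_j=\R_0$, the positive cases then give $\R_j\to0$ in $L^1$. In the
negative cases, Theorem \ref{neg}(ii) gives $\R_j\ge c$ on $\{\tau>j\}$ for all
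$j\le n$.
\end{rem}

\section{Proofs: preliminary lemmas}

For $e\in\mathbb R^n$, let $Y[e]$ be the vector $Y$ obtained when $e$ replaces
$\eta$ in \eqref{model}. It is linear in $e$. The first lemma controls the
denominator.

\begin{lem}\label{den}
Let $d\ge0$ and $\ell\ge1$ be integers with $d+\ell\le n$, and let $e_k=0$ for
$k\le d$. Then
\[
\Big|\sum_{k<d+\ell}(be)_k\Big|\le C\,(1+|a|\ell)\,\ell^{H}\,\|Y[e]\| .
\]
If $a\ge0$ and $e_k\le0$ for $k<d+\ell$, the factor $1+|a|\ell$ can be omitted.
\end{lem}

\begin{proof}
Let $X,U,Y$ correspond to $e$. Their first $d$ coordinates vanish. For
$d<k\le d+\ell$, the relation $U=bY$, Cauchy--Schwarz and \eqref{K} give
\[
U_k^2\le\|Y\|^2\int_d^kK(k,s)^2ds
\le C\|Y\|^2\ell^{2\beta}\int_d^k(k/s)^{2\beta}ds\le C\ell^{2H}\|Y\|^2 .
\]
In the last step, the mean of the decreasing function $(k/s)^{2\beta}$ over $[d,k]$
is at most its mean over $[0,k]$, which is $1/(1-2\beta)$. Summing \eqref{model}
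gives
\[
\sum_{k<d+\ell}(be)_k=U_{d+\ell}-a\sum_{d<k<d+\ell}U_k,
\]
and the first claim follows. Under the sign conditions, induction in \eqref{model}
gives $X_k\le(be)_k\le0$ for $k<d+\ell$. The left side is then at most
$|U_{d+\ell}|$ in absolute value.
\end{proof}

The next two lemmas deal with ordinary conditioning. Put
$M_k=\sum_{i\le k}Y_i\eta_i$, so that $M_0=0$.

\begin{lem}\label{mart}
Let $0\le j\le n$ and let $q>0$ be a number. If $Q\ge q$ on an event of $\F_j$,
then on that event
\[
\R_j\le Cm^2\Big(\frac{M_j^2}{q^2}+\frac1{nq}\Big),
\]
where $C$ does not depend on $j$ or $q$.
\end{lem}

\begin{proof}
The sequence $D_k=q+\sum_{i\le k}Y_i^2$ is predictable and nondecreasing, so
\[
\E\Big[\frac{M_k^2}{D_k^2}\Bigm|\F_{k-1}\Big]
=\frac{M_{k-1}^2+p(1-p)Y_k^2}{D_k^2}
\le\frac{M_{k-1}^2}{D_{k-1}^2}+\frac p{D_{k-1}}-\frac p{D_k}.
\]
Thus $M_k^2/D_k^2+p/D_k$ is a supermartingale, and
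$\E[M_n^2/D_n^2\mid\F_j]\le M_j^2/q^2+p/q$. When $Q\ge q$ we have $D_n\le2Q$, and
\eqref{err} gives
$(\hat\theta_\gamma-\theta)^2\le m^2(8M_n^2/D_n^2+2np^2/q)$.
\end{proof}

\begin{lem}\label{early}
For every real $\theta$ and fixed $j\ge1$, $\R_j\to0$ uniformly on $\{\tau\le j\}$.
\end{lem}

\begin{proof}
Here constants may depend on $j$. On $\{\tau\le j\}$, \eqref{b} and $pm\to0$ give
\[
\sum_{k<m}(b\eta)_k\ge\sum_{j\le k<m}(k/j)^\beta(k-j)^\beta-Cpm^{2+\beta}
\ge cm^{2H}.
\]
Lemma \ref{den} with $d=0$ and $\ell=m$ yields $Q\ge cm^{2H}$. Also $|M_j|\le C$,
because $M_j$ is a polynomial in $a,\eta_1,\dots,\eta_j$ whose coefficients do not
depend on $m$. By Lemma \ref{mart}, $\R_j\le C(m^{2-4H}+m^{2-2H}/n)\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{pos}}

Take $\ell=\lceil\sqrt{mn}\,\rceil$, so that $m\le\ell\le n/2$ and $p\ell\to0$. We
claim that on every path
\begin{equation}\label{Q}
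Q\ge c\,m^2/\ell .
\end{equation}
If $\tau>\ell$, then $\eta_k=-p$ for $k\le\ell$, and
$|\sum_{k<\ell}(b\eta)_k|\ge cp\ell^{2+\beta}$ by \eqref{b}. The second part of
Lemma \ref{den}, with $d=0$, gives $Q\ge cp^2\ell^3\ge cm^2/\ell$.

If $\tau\le\ell$, then \eqref{b} gives
\[
\sum_{k<2\ell}(b\eta)_k\ge\sum_{\ell\le k<2\ell}(k-\ell)^\beta-Cp\ell^{2+\beta}
\ge c\ell^{1+\beta}.
\]
The first part of Lemma \ref{den}, with $d=0$ and length $2\ell$, gives
$Q\ge c\ell/(1+2a\ell)^2\ge cm^2/\ell$. This proves \eqref{Q}.

By \eqref{frozen}, and by Lemma \ref{mart} with $j=0$, both $\R^*$ and $\R_0$ are
at most $C\ell/n\le Cm^{(1-\alpha)/2}$. Finally, $\{\tau>j\}$ is an atom of $\F_j$,
and on it $\R_j\le\R_0/(1-p)^j\to0$. Lemma \ref{early} covers its complement. \qed

\subsection{Proof of Theorem \ref{neg}}

On the path without jumps, $Y=-py$ with $y=Y[\one]$. We first bound $y$.

\begin{lem}\label{comp}
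If $r=1+a>0$, then $0\le y_k\le\frac\pi2\sum_{d=1}^{k-1}r^{d-1}$ for all $k\le n$.
\end{lem}

\begin{proof}
Let $w_k=\int_{k-1}^kt^\beta dt$, and let
$A_k\phi=w_k^{-1}\int_{k-1}^kt^\beta\phi(t)\,dt$ be the corresponding average of a
function $\phi$. By Fubini's theorem,
\[
P_{ki}:=\frac{b_{ki}-b_{k-1,i}}{w_k}=A_kh_i,\qquad
h_i(t)=\int_{i-1}^is^{-\beta}(t-s)^{\beta-1}1_{\{s<t\}}\,ds .
\]
For $0<t\le n$, the substitution $s=tu$ gives
\[
\sum_{d<i\le n}h_i(t)=\Phi_d(t):=\int_{\min(d/t,1)}^1u^{-\beta}(1-u)^{\beta-1}du,
\qquad \Phi_0\equiv\omega:=\frac{\pi}{\sin\pi\beta}.
\]

\emph{Step 1: if the sequence $Pz$ is nonnegative and nondecreasing, then $z\ge0$.}
We first check that $P_{k+1,i}\le P_{ki}$ for $k\ge i$. For $k>i$ this holds
because $h_i$ decreases on $[i,\infty)$. On $(i-1,i]$, the function
$h_i=\Phi_{i-1}$ is nondecreasing. Recall Chebyshev's inequality: on a unit
interval, $\int fg\ge\int f\int g$ when $f$ and $g$ are nondecreasing. Applied to
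the weight $t^\beta$ and to $\pm h_i$, it gives
\[
P_{ii}-P_{i+1,i}\ge\int_{i-1}^ih_i-\int_i^{i+1}h_i
=\frac1\beta\int_0^1(i-u)^{-\beta}\big(2u^\beta-(1+u)^\beta\big)\,du .
\]
Both factors in the last integrand increase. The first is positive, and the second
has integral $(3-2^{1+\beta})/(1+\beta)>0$. By the same inequality the right side
is positive. Step 1 now follows by induction from
\[
P_{kk}z_k=(Pz)_k-(Pz)_{k-1}+\sum_{i<k}(P_{k-1,i}-P_{ki})z_i,\qquad (Pz)_0:=0 .
\]

\emph{Step 2: comparison.} For the input $\one$ the model reads
$X_k=rX_{k-1}+\omega w_k$, and $by=U$ gives $w_k(Py)_k=X_{k-1}$. Therefore
\[
(Py)_k=\omega\sum_{d=1}^{k-1}r^{d-1}\frac{w_{k-d}}{w_k}
=\omega\sum_{d=1}^{n-1}r^{d-1}A_k\Psi_d,\qquad \Psi_d(t)=(1-d/t)_+^\beta .
\]
The vector $v_k=\omega\beta\sum_{d=1}^{k-1}r^{d-1}$ satisfies
$(Pv)_k=\omega\sum_{d=1}^{n-1}r^{d-1}A_k(\beta\Phi_d)$. Both $\Psi_d$ and
\[
\beta\Phi_d(t)-\Psi_d(t)=\beta\int_{\min(d/t,1)}^1(u^{-\beta}-1)(1-u)^{\beta-1}du
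\]
are nonnegative and nondecreasing in $t$, so their averages $A_k$ are nonnegative
and nondecreasing in $k$. Step 1 applies to $y$ and to $v-y$, and gives
$0\le y\le v$. Finally $\omega\beta\le\pi/2$, since $\beta<1/2$.
\end{proof}

Now let $\theta<0$ and $m>|\theta|$. The lemma gives
\begin{equation}\label{y}
0\le y_k\le\frac{\pi m}{2|\theta|},\qquad\text{hence}\qquad
\|py\|^2\le\frac{Cm^2}{n}.
\end{equation}

\emph{Proof of (ii).} We have $\PP(\tau=\infty)=(1-p)^n\to e^{-\lambda}$. On this
event $\eta=-p\one$ and $Y=-py$, so \eqref{err} and \eqref{y} give
\[
\hat\theta_\gamma-\theta=(1-\gamma)\,m\frac{\sum_ky_k}{\sum_ky_k^2},\qquad
m\frac{\sum_ky_k}{\sum_ky_k^2}\ge\frac{m}{\max_ky_k}\ge\frac{2|\theta|}\pi .
\]
Also $Q\le Cm^2/n$, so the frozen variance $m^2p(1-p)/Q$ is at least $c$.

\medskip
\emph{Proof of (i).} Work on $\{\tau=j\}\in\F_j$, with $1\le j\le n$. All constants
are uniform in $j$. For $k\le j$ we have $Y_k=-py_k$. Since
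$\sum_{k\le j}|\eta_k|\le1+np$, \eqref{y} gives $|M_j|\le Cm/n$.

If $j\le n-m$, apply Lemma \ref{den} with $e=B$, $d=j-1$ and $\ell=m$. By \eqref{b}
its left side is at least $cm^{1+\beta}$, so $\|Y[B]\|\ge c\sqrt m$. As $Y=Y[B]-py$
and $\|py\|=o(\sqrt m)$, we obtain $Q\ge cm$. Then \eqref{frozen} and Lemma
\ref{mart} bound $\R^*$ and $\R_j$ by $Cm/n$.

If $j>n-m$, apply Lemma \ref{den} with $e=\eta$, $d=0$ and $\ell=n-m$. Its left
side is at least $cpn^{2+\beta}$, so $Q\ge cm^2/n$. Lemma \ref{mart} gives
$\R_j\le C$.

Since $\PP(n-m<\tau\le n)\le mp$, summing over $j$ gives
\[
\E\big[(\hat\theta_\gamma-\theta)^2\,1_{\{\tau\le n\}}\big]
=\sum_{j=1}^n\E\big[\R_j1_{\{\tau=j\}}\big]\le Cm/n+Cmp\le Cm^{1-\alpha}.
\]
This completes the proof. \qed

\subsection{Proof of Corollary \ref{cor}}

By Theorem \ref{pos} and Lemma \ref{early}, it remains to consider $\theta<0$ and
the atom $\{\tau>j\}$, whose probability tends to one. Conditionally on this atom,
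Theorem \ref{neg} gives
\[
\hat\theta_\gamma-\theta=\delta_m1_{\{\tau=\infty\}}+\varepsilon_m,
\]
where $\delta_m$ is deterministic and $\varepsilon_m\to0$ in $L^2$. If $\gamma=1$,
then $\delta_m=0$, so $\R_j\to0$. Otherwise $\delta_m\ge2|\theta|/\pi$. The lower
limits of the conditional bias and variance are then at least
$2|\theta|e^{-\lambda}/\pi$ and $4\theta^2e^{-\lambda}(1-e^{-\lambda})/\pi^2$,
respectively. \qed

\begin{rem}
Under ordinary conditioning, the zero bias of the LSE has to be replaced by a bias
tending to zero, even for $\theta\ge0$. Indeed, for fixed $j$ and large $m$, the
conditional bias on $\{\tau>j\}$ is a rational function of $\theta$. By the last
proof it is nonzero at $\theta=-1$, so it has only finitely many zeros.
Conditioning on all the regressors does not help: for any $\theta$, on
$\{\tau\ge n\}$,
\[
\E[\hat\theta_0-\theta\mid\F_{n-1}]=\frac{m}{\|y\|^2}\sum_{k<n}y_k>0
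\]
by Lemma \ref{comp} and $y_2>0$.
\end{rem}

\begin{rem}
Lemma 3.3 of \cite{ABRT} asserts that $Q\ge cm^{\alpha-1}$. Its proof bounds the
expectations of the terms of $Q$ and then uses those bounds on individual paths.
For $\theta<0$, \eqref{y} shows that $Q\le Cm^{2-\alpha}$ on the path without
jumps, which contradicts that assertion when $\alpha>3/2$. We do not claim the rate
$m^{3-2\alpha}$ derived from it in the proofs of \cite{ABRT}. The simulations
reported there use only positive values of $\theta$.
\end{rem}

\end{document}
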